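# The Complexity of Empirically Optimal Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many facets a cell of the optimal $k$-means partition of $n$ random points can have. For a density on the cube that is bounded above and below, we find the order of the maximal number of facets for all $2\le k\le n$, in every dimension $d\ge2$. It stays bounded if and only if $k=O(n/\log n)$. For a continuous density in the plane and $n/\log n\ll k\ll n$, we also obtain the asymptotic constant and show that the cell with the most sides is a needle.

*AMS subject classifications.* Primary 60D05, 62H30; secondary 60G70, 52A40.

*Key words and phrases.* Empirical quantization error, complexity of a partition, $k$-means, Voronoi flower, extreme values.

## 1 Introduction

We determine the geometric complexity of the partitions that minimize the empirical quantization error. The quantization error of a distribution $P$ on $\mathbb R^d$ is

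$$\Delta_k(P)=\min_{\#O\le k}\int \operatorname{dist}(x,O)^2\,dP(x).$$

A minimizer $O$ is an optimal set of prototypes, and its Voronoi cells form an optimal partition. In applications $P$ is replaced by the empirical distribution $\hat P_n$ of $n$ independent observations.

Pötzelberger (1999) measures the complexity of a partition by the largest number of halfspaces needed to describe one of its cells. His conditions for $\Delta_k(\hat P_n)/\Delta_k(P)\to1$ involve the complexities $\varkappa$ and $\hat\varkappa$ of the optimal partitions for $P$ and $\hat P_n$, and his data-driven choice of $k$ uses the observed value of $\hat\varkappa$. He notes that the complexity appears to be bounded in $k$, but for $d\ge2$ he has only the estimate $k-1$.

Two extreme cases have been studied. The first is that of $P$ itself. For a positive continuous density on a cube, optimal prototypes are separated and dense at the scale $k^{-1/d}$ (Gruber (2004)), so $\varkappa$ is bounded. Choksi and Lu (2020) give an explicit bound for the uniform distribution. The second case is $k=n$, where the partition is the Voronoi tessellation of the sample. For a Poisson process in a window of volume $n$, the maximal number of facets has order $\log n/\log\log n$ (Bern, Eppstein and Yao (1991)), with asymptotic constant $(d-1)/2$ (Bonnet and Chenavier (2020)).

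Between these cases the prototypes solve a global optimization problem with random data. Its optimal value has been studied further, for instance by Graf and Luschgy (2002), but we know of no result on the order of $\hat\varkappa$. We find this order for every $k$. The answer includes an intermediate regime, with a power law that appears in neither extreme case. The extremal shape in this regime is also different. Planar Poisson–Voronoi cells with many sides are nearly circular (Hilhorst (2005)), whereas the most complex $k$-means cell degenerates to a segment.

Two ingredients have precedents. Local information on optimal prototypes is obtained by inserting and deleting a prototype, as in Gruber (2004), Graf, Luschgy and Pagès (2012) and Choksi and Lu (2020). The exchange of prototypes inside a box in Lemma 5 is adapted from the analysis of local search by Cohen-Addad and Mathieu (2015).

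## 2 Results

Throughout, $d\ge2$ and $P$ has a density $f$ on $[0,1]^d$ with $0<f_0\le f\le f_1<\infty$.

DEFINITION **1.** *The cell of a prototype $a\in O$ is $\{x\in[0,1]^d:\|x-a\|=\operatorname{dist}(x,O)\}$. Its complexity is the least number of halfspaces whose intersection with $[0,1]^d$ equals the cell. For an optimal set of $k$ prototypes for $\hat P_n$, the largest complexity of a cell is denoted by $\hat\varkappa_{n,k}$.*

If there are several optimal sets, all statements hold for each of them. Put

$$\Lambda=e+\Big(\frac{k\log n}{n}\Big)^{1+2/d}\Big(1-\frac kn\Big)^{-2/d},\qquad 
\rho_{n,k}=\min\Big\{\Big(\frac{\Lambda}{\log\Lambda}\Big)^{\frac{d-1}{d+1}},\ \frac{\log n}{\log\log n}\Big\},$$

where the first term of the minimum is $\infty$ for $k=n$.

THEOREM **1.** *There are $c,C>0$, depending only on $d,f_0,f_1$, such that almost surely, for all sufficiently large $n$,*

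$$c\,\rho_{n,k}\le\hat\varkappa_{n,k}\le C\rho_{n,k}\qquad\text{for all }2\le k\le n.$$

For $d=2$, the theorems of Zador and Fejes Tóth (see Graf and Luschgy (2000), Sections 6 and 8) state that

$$\lim_{k\to\infty}k\Delta_k(P)=Z:=\frac5{18\sqrt3}\Big(\int\sqrt f\Big)^2. \tag{1}$$

THEOREM **2.** *Let $d=2$, let $f$ be continuous and let $f_0=\min f>0$. Let $k=k_n$ satisfy $k/n\to0$ and $L:=(k\log n)/n\to\infty$. Then the following hold in probability.*

*(i) $\hat\varkappa_{n,k}/N_*\to1$, where*

$$N_*=\Big(\frac{3\pi}{2f_0Z}\cdot\frac{L^2}{\log L}\Big)^{1/3}.$$

*(ii) Every cell of maximal complexity is within Hausdorff distance $o(\sqrt{(\log n)/n})$ of a line segment that is centered at its prototype and has length $\sqrt{(\log n)/(\pi f_0n)}$.*

APPLICATION (Regimes of the complexity).

(a) The sequence $\hat\varkappa_{n,k_n}$ is almost surely bounded if $k_n=O(n/\log n)$, and almost surely unbounded otherwise. In particular, for our distributions the hypothesis of bounded empirical complexity in Theorem 1(iv) of Pötzelberger (1999), read relative to the cube, holds in the whole range of $k$ considered there.

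(b) If $k/n$ has a limit in $(0,1)$, then

$$\hat\varkappa_{n,k}\asymp(\log n)^{1-\frac2{d(d+1)}}\,(\log\log n)^{-\frac{d-1}{d+1}}.$$

(c) The Poisson–Voronoi order $\log n/\log\log n$ is reached if and only if $(1-k/n)^{d-1}=O((\log\log n)^d/\log n)$.

(d) For the uniform distribution on the square, Theorem 2 gives $\hat\varkappa_{n,k}^3\sim\frac{27\sqrt3\,\pi}{5}\,L^2/\log L$.

REMARK. 1. Pötzelberger defines complexity for partitions of $\mathbb R^d$. Definition 1 ignores facets outside the cube, which affect no integral with respect to $P$ or $\hat P_n$. Our lower bounds remain valid if these facets are counted. The upper bounds concern Definition 1 only.

2. The proof identifies the source of high complexity. It is a hole in the sample whose boundary is lined with clumps of points, each just heavy enough to keep a prototype of its own. In the plane, the admissible hole with the longest boundary for a given area is a pair of equal tangent discs. The corresponding cell is the segment joining their centers.

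## 3 Proof of the Theorems

We dilate by $n^{1/d}$. The sample becomes a set $\mathcal X$ of $n$ almost surely distinct points in $W=[0,n^{1/d}]^d$. Its mean measure $\nu$ has density between $f_0$ and $f_1$. We write $\mathcal X(U)$ for the number of sample points in $U$ and $|U|$ for the volume of $U$. Constants $c,C>0$ may change from line to line, and $n$ is always large. Put

$$F(O)=\sum_{x\in\mathcal X}\operatorname{dist}(x,O)^2,\qquad F(k)=\min_{\#O\le k}F(O),$$

$$\ell=\log n,\qquad R=\ell^{1/d},\qquad\theta=\max(1-k/n,\,n^{-1/4}),\qquad\lambda=(n/k)^{1+2/d}\theta^{2/d}.$$

The number $\lambda$ decreases in $k$. For $k\le n-n^{3/4}$ we have $\Lambda=e+R^{d+2}/\lambda$. For larger $k$ we have $\lambda\le Cn^{-1/(2d)}$, and we may redefine $\Lambda$ by this formula without changing $\rho=\rho_{n,k}$.

Given an optimal set, assign each sample point to a nearest prototype. Since $F$ is strictly decreasing on $\{1,\dots,n\}$, this gives $k$ nonempty *clusters*, and each prototype is the mean of its cluster. Merging two clusters with sizes $m,m'$ and means $a,a'$ increases the sum of squares by the *merging cost*

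$$\frac{mm'}{m+m'}\|a-a'\|^2. \tag{2}$$

### The value of one prototype

LEMMA **1.** *Almost surely, for all large $n$:*

*(a) $c\min(r^d,n)\le\mathcal X(B(y,r))\le Cr^d$ for all $y\in W$ and $r\ge CR$;*

*(b) $F(k)-F(k+1)\le C\lambda$ for $1\le k\le n$;*

*(c) $F(k-1)-F(k)\ge c\lambda$ for $2\le k\le n-n^{3/4}$.*

PROOF. (a) Divide $W$ into congruent cubes whose volume is a large multiple of $\ell$. By Chernoff's bound, with probability at least $1-n^{-2}$ every cube contains between half and twice its expected number of points. This implies (a).

For (b) and (c) we use McDiarmid's (1989) inequality. A statistic that changes by at most $C$ when one point is moved deviates from its mean by more than $cn^{3/4}$ with probability at most $2\exp(-c'\sqrt n)$. We apply this to $O(n)$ statistics, so the exceptional probabilities are summable.

(b) Let $k<n$ and take an optimal partition into $k+1$ clusters. More than half of the clusters have size at most $2n/(k+1)$, and two of these have means within $C(n/k)^{1/d}$ of each other. Merging them costs at most $C(n/k)^{1+2/d}$. This proves (b) when $\theta$ is bounded away from zero.

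For small $\theta$, divide $W$ into congruent cubes of volume $v$, with $C_1\theta\le v\le2^dC_1\theta\le1$. The expected number of cubes containing at least two points is at least $cnv$, which exceeds $4n\theta$ if $C_1$ is large. Hence there are at least $2n\theta$ such cubes. At most $2(n-k-1)<2n\theta$ points lie in clusters that are not singletons. Some cube therefore contains two singleton clusters, and merging them costs at most $C\theta^{2/d}$.

(c) Let $O$ be optimal with $k-1$ points. Suppose first that $k\le c_1n$, with $c_1$ small. Divide $W$ into $q$ congruent cubes of side $s$, where $2k\le q\le2^{d+1}k$. Call a cube good if the concentric ball of radius $s/6$ contains at least $cn/k$ points. For $k\le n^{3/4}$ all cubes are good by (a). For $n^{3/4}<k\le c_1n$, each cube is good with probability at least $3/4$ by Chebyshev's inequality, so at least $q/2\ge k$ cubes are good. Thus some good cube has no point of $O$ in its interior. Adding its center to $O$ gains at least $c(n/k)s^2\ge c\lambda$.

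Now let $k>c_1n$, and put $r=c_2\theta^{1/d}$. For small $c_2$, the expected number of sample points having another sample point within distance $r$ is at most $n\theta/2$. The actual number is therefore at most $n\theta=n-k$. So there are $k$ sample points with mutual distances greater than $r$, and one of them has distance greater than $r/2$ from $O$. Adding it gains at least $r^2/4\ge c\lambda$. □

From now on we assume that the conclusions of Lemma 1 hold.

LEMMA **2.** *Let $O$ be an optimal set of $k$ prototypes.*

*(a) If $\operatorname{dist}(y,O)\ge3r>0$, then $\mathcal X(B(y,r))\le C\lambda/r^2$.*

*(b) At most $C\lambda/t^2$ points of any cluster have distance at least $t$ from its prototype.*

*(c) If $k\le n-n^{3/4}$, every merging cost is at least $c\lambda$. In particular, for distinct $a,a'\in O$, the cluster of $a$ has at least $c\lambda/\|a-a'\|^2$ points.*

*(d) Every point of $W$ is within $C\max(R,\lambda^{1/(d+2)})$ of $O$.*

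PROOF. Adding $y$ gains at least $3r^2$ for each sample point in $B(y,r)$, so (a) follows from Lemma 1(b). The points of a cluster whose distance from the prototype lies in $[s,2s)$ can be covered by $C$ balls of radius $s/3$ centered at such points. Applying (a) and summing over $s=2^it$ gives (b). Part (c) follows from Lemma 1(c) and (2). Part (d) follows from (a) and Lemma 1(a). □

### The upper bound in Theorem 1

Two prototypes are *neighbours* if their cells meet. Since $W$ is convex, a cell is cut out of $W$ by the bisectors with its neighbours. It suffices to bound the number $N$ of neighbours of a prototype $a$.

If $\lambda\ge R^{d+2}$, put $r=\lambda^{1/(d+2)}$. Every cell has diameter at most $Cr$, so every cluster has at most $Cr^d$ points. By Lemma 2(c) the prototypes are $cr$-separated. Hence $N\le C$.

Now let $\lambda<R^{d+2}$, so that all cells have diameter at most $CR$. Let $M$ be the total size of the clusters of the neighbours of $a$. By Lemma 1(a), $N\le M\le C\ell$. We may assume that $N$ exceeds a large constant.

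For a compact convex set $K\ni0$ with support function $h$, define

$$\Phi(K)=\bigcup_{x\in K}B^\circ(x,\|x\|)=\{tw:\|w\|=1,\ 0<t<2h(w)\},\qquad\Gamma(K)=\{2h(w)w:\|w\|=1\},$$

where $B^\circ$ denotes an open ball. The set $\Phi(K)$ is the usual Voronoi flower, and its boundary lies in $\Gamma(K)\cup\{0\}$. Apply this to the cell $K$ of $a$, with $a$ as origin. Then $\Phi=\Phi(K)$ contains no prototype. Every neighbour lies on $\Gamma=\Gamma(K)$, because its bisector with $a$ supports $K$. The map $w\mapsto2h(w)w$ is $CR$-Lipschitz, so for $0<t\le R$ the set $\Gamma$ can be covered by $C(R/t)^{d-1}$ balls of radius $t$.

Cover $\Gamma$ by at most $N/2$ balls of radius $CRN^{-1/(d-1)}$. At least $N/2$ neighbours share a ball with another neighbour. Lemma 2(c) gives

$$M\ge c\lambda R^{-2}N^{(d+1)/(d-1)}. \tag{3}$$

For $k>n-n^{3/4}$, (3) follows instead from $N\le M\le C\ell$ and $\lambda\le Cn^{-1/(2d)}$.

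Put $u=\lceil N^{1/(d-1)}/\log N\rceil$ and $t=R/u$. Let $U$ be the union of the cubes of the grid $t\mathbb Z^d$ that meet the $t$-neighbourhood of $\Gamma$. It consists of at most $Cu^{d-1}$ cubes. With Lemma 2(b) and (3) we get

$$|U|\le C\ell/u,\qquad\mathcal X(U)\ge M-CN\lambda/t^2\ge M(1-C/\log^2N). \tag{4}$$

Choose $v\in\mathbb Z^d\cap W$ within distance $\sqrt d$ of $a$. The cubes of $U$ are among the $Cu^d$ cubes within $CR$ of $v$. Given $v$ and $N$, the set $U$ therefore belongs to a deterministic family, independent of $k$, of at most $\exp(Cu^{d-1}\log u)\le e^{CN}$ sets.

For every bounded measurable $g$ and every $\xi>0$, Markov's inequality for $\exp\sum g(x)$ gives

$$\mathbb P\Big(\sum_{x\in\mathcal X}g(x)>\int(e^g-1)\,d\nu+\xi\Big)\le e^{-\xi}. \tag{5}$$

Take $g=\tau 1_U$ with $\tau=\log(u/\log N)$, so that $\tau\sim(\log N)/(d-1)$ as $N\to\infty$. The integral is at most $C\ell/\log N$. With $\xi=4\ell+CN$, a union bound over $v$, $N$ and $U$ has total probability $O(n^{-2})$. Thus almost surely, for large $n$, we have $\tau\mathcal X(U)\le C\ell+CN$ for all these sets. By (4), and since $N\le M$ and $N$ is large,

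$$M\log N\le C\ell. \tag{6}$$

Combining (6) with $M\ge N$ and with (3) gives

$$N\log N\le C\ell,\qquad N^{(d+1)/(d-1)}\log N\le C\Lambda.$$

Hence $N\le C\rho$. □

### The lower bound in Theorem 1

The following construction will also be used for Theorem 2. Fix a solid ellipsoid $E$ centered at $0$, and numbers $\omega,A>0$ and $0<\eta<1/100$. Let $D_j$ be the closed $j\omega R$-neighbourhood of $R\Phi(E)$.

The *inner sites* are $z_0=0$ and points $z_1,\dots,z_N\in R\Gamma(E)$ with mutual distances at least $\delta$, where $\delta\asymp RN^{-1/(d-1)}$. The *outer sites* form a maximal $\omega R$-separated subset of $\partial D_3$; their number is bounded. Put

$$\mu=\lceil A\lambda/\delta^2\rceil,$$

and suppose that $\mu N\le\ell$. We say that *the pattern occurs* if the points in $D_4$ consist exactly of one *group* of $\mu$ points for each site, such that each group lies within $\eta\delta$ of its site and has its mean within $\eta\delta^2/R$ of its site. The whole configuration may be translated to any position where $D_4\subset W$.

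In this construction, constants may depend on $E,\omega,A$, but not on $\eta$. We choose $\eta$ small and then require $N\ge N_0$, with $N_0$ large.

LEMMA **3.** *Let $\alpha<1$ and $\beta>0$ be fixed, and let $N_0$ be large enough. Suppose that at $cn/\ell$ disjoint positions of $D_4$,*

$$\nu(D_4)+(1+\beta)\frac{(\mu+d)N\log N}{d-1}\le\alpha\ell. \tag{7}$$

*Then the pattern occurs somewhere, except with probability at most $C\sqrt n\exp(-cn^{1-\alpha}/\ell)$.*

PROOF. Put $r=\eta\delta$ and $r'=r\delta/R$. Cover $B(0,r/2)$ by $(CR/\delta)^d$ balls of radius $r'$ centered in it. For one of these balls, a fraction at least $(c\delta/R)^d$ of the tuples in $B(0,r/2)^\mu$ have their mean in it. Translating its center to a site turns these tuples into admissible groups. The admissible tuples for one site thus have volume at least $(cr^d)^\mu(c\delta/R)^d$.

For a Poisson process with mean measure $\nu$, the pattern at a given position therefore has probability at least

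$$e^{-\nu(D_4)}\Big[\big(c\,\eta^d\delta^d/\mu\big)^\mu(c\delta/R)^d\Big]^{N+C}.$$

Both $\mu/\delta^d$ and $R/\delta$ are at most $CN^{1/(d-1)}$, because $\mu N\le\ell=R^d$. By (7), the probability is at least $n^{-\alpha}$. Disjoint positions are independent. Finally, condition on the Poisson process having $n$ points, an event of probability at least $c/\sqrt n$. □

Given an optimal set $O$, call a site *served* if its distance from $O$ is at most $\delta/4$. Call a group *intact* if it is a cluster.

LEMMA **4.** *Suppose that the pattern occurs and that $O$ is optimal.*

*(a) Every site is within $\max(3\eta,C_0/\sqrt A)\,\delta$ of $O$, where $C_0$ depends only on $d,f_0,f_1$.*

*(b) The clusters whose prototypes lie in $D_1$ partition the points of the inner groups.*

*(c) The group at $z_0$ is intact. Any other inner group is intact unless an unserved inner site lies within $C\delta$ of its site.*

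*(d) If $b$ inner groups are not intact, then $\hat\varkappa_{n,k}\ge N-Cb\sqrt N$.*

PROOF. (a) Let $3r$ be the distance of a site from $O$. If $r\ge\eta\delta$, Lemma 2(a) gives $A\lambda/\delta^2\le\mu\le C\lambda/r^2$.

(b) By (a), every point of a group is within $C\delta$ of its prototype. This prototype lies in $D_1$ for inner groups and outside $D_1$ for outer groups. Let $x\notin D_4$ and $a\in O\cap D_1$. The segment from $x$ to $a$ meets $\partial D_3$ at a point $y$, and

$$\|x-a\|\ge\|x-y\|+2\omega R,\qquad\operatorname{dist}(x,O)\le\|x-y\|+\omega R+C\delta.$$

So $x$ is not assigned to $a$.

(c) The points of the group at a served site $z$ are assigned to prototypes in $B(z,\delta/3)$. These balls are disjoint for distinct sites. Let $z$ be an inner site such that all inner sites within $C\delta$ of it, including $z$, are served. By (a) and (b), prototypes in $B(z,\delta/3)$ then receive only points of the group at $z$. This group is therefore a union of clusters.

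If it contained two clusters, then $\mu\ge2$. In that case $\lambda>\delta^2/A\ge c\ell^{-2}$, so Lemma 2(c) applies. But merging the two clusters would cost at most $\mu\eta^2\delta^2\le2A\eta^2\lambda$, a contradiction for small $\eta$. Hence the group is intact.

The site $z_0$ has distance at least $cR$ from all other sites. A cluster containing a point of its group therefore contains only such points, and has its mean within $\eta\delta$ of $z_0$. So $z_0$ is served, and the preceding argument applies.

(d) Let $h$ be the support function of $RE$. Write $z_i=2h(w_i)w_i$ for $i\ge1$, and let $x_i\in\partial(RE)$ have outer normal $w_i$. A ball of radius $cR$ touches $RE$ from inside at $x_i$. Hence, for $i,j\ge1$,

$$\|z_j-x_i\|^2-\|x_i\|^2=4h(w_j)\big(h(w_j)-\langle x_i,w_j\rangle\big)\ge cR^2\|w_i-w_j\|^2.$$

It follows that

$$\|z_i-x_i\|=\|x_i\|,\qquad\|z_j-x_i\|\ge\|x_i\|+c\|z_i-z_j\|^2/R. \tag{8}$$

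Discard each $i\ge1$ for which $z_i$ is within $C_1\sqrt{R\delta}$ of the site of a non-intact inner group, with $C_1$ large. This removes at most $Cb(R/\delta)^{(d-1)/2}\le Cb\sqrt N$ indices. Fix a remaining $i$, and let $a_0,a_i$ be the means of the groups at $z_0,z_i$. Both are prototypes, and their distances from $x_i$ differ from $\|x_i\|$ by at most $\eta\delta^2/R$.

Every other prototype has distance at least $\|x_i\|+c\delta^2/R$ from $x_i$. For the mean of an intact inner group, this follows from (8). Any further prototype in $D_1$ is within $C\delta$ of the site of a non-intact inner group, so it follows from (8) and the choice of $C_1$. For prototypes outside $D_1$, it follows from $B^\circ(x_i,\|x_i\|)\subset R\Phi(E)$.

Since $\|a_i-a_0\|\ge cR$, the bisector of $a_0$ and $a_i$ passes within $C\eta\delta^2/R$ of $x_i$. For small $\eta$ we obtain an interior point of $W$ whose nearest prototypes are exactly $a_0$ and $a_i$. Each remaining $i$ thus gives a different facet of the cell of $a_0$ that meets the interior of $W$. Each such facet requires its own halfspace. □

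To finish the proof of Theorem 1, let $E$ be a ball, with $E$ and $\omega$ so small that $f_1|D_4|\le\ell/4$. Choose $A\ge16C_0^2$, so that all sites are served and $b=0$. Put $N=\lfloor c_1\rho\rfloor$, with $c_1$ small. If $N<N_0$, the lower bound follows from $\hat\varkappa_{n,k}\ge1$. Otherwise $\Lambda\le2R^{d+2}/\lambda$, and the definition of $\rho$ gives

$$(\mu+d)N\log N\le CN\log N+C\lambda R^{-2}N^{(d+1)/(d-1)}\log N\le Cc_1\ell\le\ell/4.$$

So $\mu N\le\ell$, and (7) holds with $\alpha=3/4$ and $\beta=1$. The exceptional probabilities in Lemma 3 are summable over $k\le n$ and over $n$. Lemma 4(d) gives $\hat\varkappa_{n,k}\ge N$. □

### The exact value of a prototype in the plane

From now on the assumptions of Theorem 2 hold, and limits of random quantities are in probability. Put $\lambda_*=Z\lambda\sim Z(n/k)^2$. Then

$$\lambda_*N_*^3\log N_*\sim\pi\ell^2/f_0,\qquad N_*\to\infty,\qquad\rho\asymp N_*\le C\ell^{2/3}. \tag{9}$$

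We need a sharp form of Lemma 1 for changes of $k$ that are much smaller than $k$.

LEMMA **5.** *For each $0<\epsilon<1/4$ there is a $J$ such that, with probability tending to one, for all $0\le j\le\sqrt k$,*

$$F(k-j)-F(k)\ge(1-\epsilon)\lambda_*(j-J),\qquad F(k)-F(k+j)\le(1+\epsilon)\lambda_*(j+J).$$

PROOF. *Step 1.* We show that

$$F(i)=(1+o(1))Zn^2/i\quad\text{uniformly for }k/2\le i\le2k. \tag{10}$$

Let $s=\sqrt{n/k}\to\infty$ and fix $\beta>0$. Take a grid of at most $\beta k$ points that is $Cs/\sqrt\beta$-dense in $W$. For every $O$ containing this grid, the function $\operatorname{dist}(\cdot,O)^2$ is bounded by $C_\beta s^2$ and is $C_\beta s$-Lipschitz on $W$. Divide $W$ into congruent squares $Q$ with side of order $\sqrt s$. Then $\mathbb E\sum_Q|\mathcal X(Q)-\nu(Q)|\le Cn/\sqrt s$. Uniformly in such $O$,

$$\Big|F(O)-\int\operatorname{dist}(x,O)^2d\nu\Big|\le C_\beta\Big(ns^{3/2}+s^2\sum_Q|\mathcal X(Q)-\nu(Q)|\Big)=o(n^2/k).$$

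Adding the grid to an optimal set for $\nu$, or for $\mathcal X$, gives

$$F(i+\lceil\beta k\rceil)\le n^2\Delta_i(P)+o(n^2/k),\qquad n^2\Delta_{i+\lceil\beta k\rceil}(P)\le F(i)+o(n^2/k),$$

uniformly in $i$. Since $\beta$ is arbitrary, (1) implies (10).

*Step 2.* Fix a sign, and put $p=(1\pm\epsilon)\lambda_*$ and $G(i)=F(i)+pi$. By (10),

$$\frac{G(i)}{\lambda_*k}=\gamma(i/k)+o(1),\qquad\gamma(x)=1/x+(1\pm\epsilon)x.$$

The strictly convex function $\gamma$ is minimal at $x_0=(1\pm\epsilon)^{-1/2}$. Let $I$ be the set of integers $i$ with $|i/k-1|\le|x_0-1|/2$. We claim that, for a constant $J$, every $i\in I$ admits an $i'$ with $|i'-i|\le J$ and $G(i')<G(i)$.

Let $O$ and $O'$ be optimal with $i$ and $\lfloor x_0k\rfloor$ points. There is a constant $\sigma>0$ such that $G(i)-G(\lfloor x_0k\rfloor)\ge3\sigma\lambda k$ for all $i\in I$. Partition $W$ into congruent squares $Q$ with side between $Ts$ and $2Ts$. On $\partial Q$ choose a set $Y_Q$ of at most $CT/\zeta$ points that contains the corners and has gaps at most $\zeta s$. For every $x$, Pythagoras' theorem gives

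$$\operatorname{dist}(x,Y_Q)^2\le\operatorname{dist}(x,\partial Q)^2+\zeta^2s^2.$$

Define

$$O_Q=(O\setminus Q)\cup(O'\cap Q)\cup Y_Q,\qquad j_Q=\#(O'\cap Q)-\#(O\cap Q)+\#Y_Q.$$

For $x\in Q$ we have $\operatorname{dist}(x,O_Q)^2\le\operatorname{dist}(x,O')^2+\zeta^2s^2$. For $x\notin Q$, the squared distance to $O_Q$ exceeds that to $O$ by at most $\zeta^2s^2$, and does so only if the prototype of $x$ in $O$ lies in $Q$. Since $\#O_Q\le i+j_Q$, summation gives

$$\sum_Q\big(G(i)-G(i+j_Q)\big)\ge3\sigma\lambda k-2n\zeta^2s^2-\frac{Cpk}{T\zeta}\ge2\sigma\lambda k, \tag{11}$$

if we choose first $\zeta$ small and then $T$ large. Here we used $ns^2\sim\lambda k$.

It remains to discard the squares with large $|j_Q|$. Suppose that $Q$ contains $q\ge C$ points of $O$. At least half of them have another one within distance $CTs/\sqrt q$. By Lemma 2(c), their clusters contain at least $cq^2\lambda/(Ts)^2$ points in total. As there are only $n$ sample points, $\sum_Q\#(O\cap Q)^2\le CT^2k$. The same holds for $O'$, so $\sum_Qj_Q^2\le C_{T,\zeta}k$.

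By Lemma 1(b) and the monotonicity of $F$, each term of (11) is at most $C\lambda|j_Q|$. The squares with $|j_Q|>J$ thus contribute at most $C_{T,\zeta}\lambda k/J$, which is less than $\sigma\lambda k$ for large $J$. Some other term is positive, and the claim follows.

*Step 3.* Start at $i_0=k\pm j$, with the same sign as in $p$, and apply the claim repeatedly. The resulting sequence has steps of size at most $J$, and $G$ strictly decreases along it. It must therefore leave $I$. It leaves on the side of $x_0k$, because $\gamma$ exceeds $\gamma(1)$ at the other end. Since $k$ lies between $i_0$ and $x_0k$, the sequence visits some $i'\in(k-J,k]$. From $G(i')\le G(i_0)$ we get

$$F(k)\le F(i')\le F(i_0)+p(i_0-k+J).$$

The two signs give the two assertions. □

We also need an inequality for flowers. Let $K\ni0$ be a compact convex set in the plane, regard $h$ as a function of the angle, and let $S(K)$ be the length of the parametrized curve $\Gamma(K)$. Then

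$$S(K)=2\int_0^{2\pi}\sqrt{h^2+h'^2},\qquad|\Phi(K)|=2\int_0^{2\pi}h^2,\qquad|K|=\frac12\int_0^{2\pi}(h^2-h'^2).$$

The Cauchy–Schwarz inequality yields

$$S(K)^2\le8\pi\big(|\Phi(K)|-2|K|\big). \tag{12}$$

All three quantities are continuous in the Hausdorff metric, since $h'$ then converges boundedly almost everywhere. If $K$ is a segment whose ends have distances $r_1,r_2$ from $0$, then $S=2\pi(r_1+r_2)$ and $|\Phi|=\pi(r_1^2+r_2^2)$. Hence $S(K)^2=8\pi|\Phi(K)|$ holds exactly for segments centered at $0$.

### The lower bound in Theorem 2

Fix $0<\epsilon<1/4$. Choose a thin ellipse $E$ with

$$|\Phi(E)|=\frac{1-\epsilon}{2f_0},\qquad S(E)^2\ge(1-\epsilon)8\pi|\Phi(E)|.$$

Take $\omega$ small, and use only positions in the dilate of a fixed square on which $f$ is close to $f_0$. Then $\nu(D_4)\le(1-\epsilon/2)\ell/2$.

Put $N=\lfloor(1-2\epsilon)N_*\rfloor$ and $A=2(1+2\epsilon)Z$. Space $z_1,\dots,z_N$ equally by arc length on the smooth simple curve $R\Gamma(E)$, and let $\delta\sim RS(E)/N$ be their minimal distance. By (9), $\mu\asymp\ell/(N\log N)\to\infty$, and

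$$(\mu+2)N\log N\sim\frac{2(1+2\epsilon)\lambda_*N^3\log N}{\ell\,S(E)^2}\le(1+o(1))\frac{(1+2\epsilon)(1-2\epsilon)^3}{(1-\epsilon)^2}\cdot\frac\ell2.$$

The fraction involving $\epsilon$ is less than $1$. By Lemma 3, the pattern occurs with probability tending to one. By Lemma 4(d), it suffices to show that the number $b$ of non-intact inner groups is bounded.

Let $b\ge1$. By Lemma 4(b), the points of these groups form a union of clusters. Let $b'$ be the number of these clusters and $H$ their total sum of squares. The group at an unserved inner site is not intact and contributes at least $\mu\delta^2/25$ to $H$. By Lemma 4(c), there are at least $cb$ such sites. Therefore

$$H\ge cb\mu\delta^2,\qquad H_0:=b\mu\eta^2\delta^2\le C\eta^2H. \tag{13}$$

Replace the $b'$ prototypes by the $b$ sites. This gives $F(k+b-b')\le F(k)-H+H_0<F(k)$. So $b>b'$, and by Lemma 5,

$$H-H_0\le(1+\epsilon)\lambda_*(b-b'+J). \tag{14}$$

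The sum of the squared distances of any $q$ sites from a single point is at least $q^{-1}\binom q2\delta^2=(q-1)\delta^2/2$. Hence the squared distances of the $b$ sites from the set of $b'$ prototypes sum to at least $(b-b')\delta^2/2$. By the choice of $A$ and Minkowski's inequality,

$$(1+2\epsilon)\lambda_*(b-b')\le\mu(b-b')\delta^2/2\le\big(\sqrt H+\sqrt{H_0}\big)^2\le(1+C\eta)(H-H_0).$$

For small $\eta$, comparison with (14) shows that $b-b'=O(1)$. Then $H=O(\lambda)$ by (14), and $b=O(1)$ by (13). As $\epsilon$ is arbitrary, $\hat\varkappa_{n,k}\ge(1-o(1))N_*$. □

### The upper bound in Theorem 2 and the shape of the cell

Consider a cell $K$ whose prototype $a$ has $N\ge N_*/2$ neighbours. We keep the notation $M,\Phi,\Gamma,U,v,\tau$ from the upper bound in Theorem 1, which shows that $N\le CN_*$. All estimates below are uniform over such cells.

Number the neighbours $a_1,\dots,a_N$ in their order along $\Gamma$. Let $m_i$ be their cluster sizes, and put $\delta_i=\|a_{i+1}-a_i\|$ for $i<N$. Then $\sum\delta_i\le S(K)$. Call $i$ cheap if merging the clusters of $a_i$ and $a_{i+1}$ costs less than $(1-2\epsilon)\lambda_*$. The mergers for cheap indices of one parity can be made simultaneously. By Lemma 5, there are at most $J/\epsilon$ cheap indices of each parity. For all other $i$, (2) gives

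$$(1-2\epsilon)\lambda_*\le\tfrac14(m_i+m_{i+1})\delta_i^2.$$

Take cube roots, sum, and apply Hölder's inequality. Since $\epsilon$ is arbitrary,

$$\lambda_*N^3\le(\tfrac12+o(1))\,M\,S(K)^2. \tag{15}$$

We next sharpen (6), using the fact that the flower is nearly empty. Fix a small $\eta>0$. Let $U_0$ be the union of the squares of the grid $\eta R\mathbb Z^2$ that lie in $\Phi\cap W$ and have distance at least $3\eta R$ from $\Gamma\cup\{a\}$. For large $n$ it is disjoint from $U$. The covering bound for $\Gamma$ and Lemma 2(a) give

$$|U_0|\ge|\Phi\cap W|-C\eta\ell,\qquad\mathcal X(U_0)\le C\eta^{-4}\lambda/R^2\le C\eta^{-4}\ell/L^2=o(\ell).$$

Given $v$, the number of possible sets $U_0$ is bounded in terms of $\eta$.

We have $\Phi\subset B(v,CR)$. Let $j\in\{0,1,2\}$ be the number of sides of $W$ that this ball meets. At most $n^{1-j/2+o(1)}$ points $v$ have a given value of $j$. Apply (5) with

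$$g=\tau1_U+(\log\eta)1_{U_0},\qquad\xi=(1-j/2+\eta)\ell+CN.$$

The union bound over $v,N,U,U_0$ tends to zero. Moreover $N=o(\ell)$, and by (4) and (6),

$$\sum_{x\in\mathcal X}g(x)\ge M\log N-o(\ell),\qquad\int(e^g-1)\,d\nu\le o(\ell)-(1-\eta)f_0|U_0|.$$

Since $\eta$ is arbitrary,

$$M\log N+f_0|\Phi\cap W|\le(1-j/2+o(1))\ell. \tag{16}$$

Fold the plane along the $j$ sides, towards $W$. Folding does not increase the distance to any point of $K$, so it maps $\Phi$ into $\Phi\cap W$. It is piecewise isometric and at most $2^j$-to-one, so $|\Phi|\le2^j|\Phi\cap W|$. Now combine (15), (12) and (16) with the inequality between the arithmetic and geometric means:

$$\lambda_*N^3\log N\le(4\pi+o(1))\,|\Phi|\,M\log N\le\big(2^j(1-j/2)^2+o(1)\big)\frac{\pi\ell^2}{f_0}. \tag{17}$$

The factor $2^j(1-j/2)^2$ equals $1,\frac12,0$ for $j=0,1,2$. By (9), $N\le(1+o(1))N_*$. Together with the lower bound, this proves (i).

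A cell of maximal complexity has $N\sim N_*$, so the inequalities leading to (17) are asymptotic equalities. This forces

$$j=0,\qquad f_0|\Phi|\sim\ell/2,\qquad S(K)^2\sim8\pi|\Phi|.$$

The sets $(K-a)/R$ are uniformly bounded, hence relatively compact in the Hausdorff metric. Every limit $K_0$ satisfies $S(K_0)^2=8\pi|\Phi(K_0)|$ and $|\Phi(K_0)|=1/(2f_0)$. By the discussion after (12), $K_0$ is a segment centered at $0$, of length $(\pi f_0)^{-1/2}$. Returning to the original scale proves (ii). □
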